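# The Exact Reach of Discount Regularization: The Least Equivalent Discount Factor of a Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a transition matrix with a matrix of identical rows, using one weight $\epsilon$ everywhere, gives the same optimal policies as lowering the discount factor from $\gamma$ to $(1-\epsilon)\gamma$ (Rathnam et al., 2023). We determine how far this equivalence extends when the planning transition matrix may also change. For every finite Markov decision process (MDP), and hence for every regularizer, we give a linear program for a threshold $\gamma_*$. At every discount factor $\beta\ge\gamma_*$, some transition matrix reproduces all optimal policies and advantages for all rewards. Below $\gamma_*$, every model incurs a quantifiable loss, even with transition-dependent discounts. For state-action-specific weights, which the earlier theorem excludes, we give an equivalent MDP with a single discount factor in closed form. We also characterize when $(1-\epsilon)\gamma$ is the least possible discount and when the least horizon stays bounded as $\gamma\to1$. For a large, uniformly random MDP with two actions, the least discount is asymptotically half of the one given by the earlier theorem.

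## 1 Introduction

A planner that works from an estimated model is often given a smaller discount factor than the one that defines its task (Jiang et al., 2015; Amit et al., 2020). Rathnam et al. (2023, Thm. 1) interpret this practice through an exact identity. Let $0<\epsilon\le1$ and let all rows of $T_{\rm reg}$ be equal. Then, for any reward, planning with $(1-\epsilon)T+\epsilon T_{\rm reg}$ at discount $\gamma$ gives the same optimal policies as planning with $T$ at discount $(1-\epsilon)\gamma$.

This identity does not cover a Dirichlet prior of fixed strength on unevenly sampled data, a prior that varies between states, or the state-action-specific method proposed in the same paper. It also does not say whether $(1-\epsilon)\gamma$ is the smallest discount that reproduces the regularized policies.

Our main contribution is the sharp form of the identity, with no hypothesis on the regularizer. Theorem 1 finds the exact set of discount factors at which a given MDP can be reproduced with its rewards unchanged, and bounds the loss from below at all other discounts. Theorem 2 shows that $(1-\epsilon)\gamma$ is optimal exactly when the support of $T$ satisfies an avoidance condition.

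We then treat state-action-specific regularization. Proposition 1 identifies all regularizers that amount to changing the discount while keeping $T$, and shows that their weights must be constant. Theorem 3 handles arbitrary weights by reweighting $T$ explicitly. With constant weights it is exactly the theorem of Rathnam et al.

Finally, we evaluate the threshold in specific environments. For the deterministic Loop environment it is below $4/5$ at every $\gamma$. For uniformly random transition matrices with $m$ actions it tends to $\gamma(1-1/m)$ (Theorem 4). As $\gamma\to1$, the least horizon of any fixed environment is either bounded or of order $1/(1-\gamma)$, and Theorem 5 decides which.

## 2 Related Works

Jiang et al. (2015) explain the benefit of a short horizon through the size of the policy class. Petrik and Scherrer (2008) and Jiang et al. (2016) bound the loss from lowering the discount while keeping the transition matrix. Rathnam et al. (2024) extend their 2023 paper with a model-free interpretation based on a weighted average Bellman update. We ask for the smallest discount that causes no loss for any reward.

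Exact transformations of MDPs have a long history. Ross (1968) removes a common part of all rows to turn an average-cost problem into a discounted one, and Schweitzer (1971) inserts self-loops. Porteus (1975) studies several matrix transformations. One of them subtracts from each column its least entry, which is the identity above read backwards. Mustafin et al. (2025) define an effective discount factor as the least value reachable by such column shifts, constraining only the off-diagonal entries. These works use particular families of transformations. Our threshold is optimal among all equivalent MDPs.

Another line of work weights states by expected lifetimes or return times (Veinott, 1969; Akian and Gaubert, 2013; Feinberg and Huang, 2015). Those reductions rescale the reward. Theorem 3 borrows their weighting and combines it with self-loops so that the reward is unchanged.

The closest recent result is that of Batra (2026, Thm. 3.4), who classifies the transition matrices that share all optimal actions at one common discount factor. Our Lemma 1 is his argument without the common discount, and we claim no novelty for it. The new results concern the least discount in an equivalence class: its value, the loss below it, and its dependence on the environment.

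## 3 Background and Notation

**Markov decision processes.** There are $N\ge2$ states and $m\ge2$ actions. A reward is a vector $r$ indexed by pairs $(s,a)$. A transition matrix $P$ is a stochastic $Nm\times N$ matrix with rows $P(s,a)$ and entries $P(s,a,j)$. The true discount satisfies $0<\gamma<1$.

Distributions are row vectors. We write $\mathbf 1$ for a column of ones and $e_j$ for the $j$th basis column. Matrix inequalities are entrywise. The $Nm\times N$ matrix $E$ has entries $E(s,a,j)=1\{s=j\}$.

**Models.** A *model* is a nonnegative $Nm\times N$ matrix $M$ whose largest row sum $\|M\|$ is less than one. The pair $(P,\gamma)$ is the model $\gamma P$. A transition-dependent discount (White, 2017) gives the model $M(s,a,j)=\gamma(s,a,j)P(s,a,j)$.

**Values and advantages.** All policies are stationary. A policy $\pi$ is represented by the $N\times Nm$ matrix $\Pi$ that averages over its actions, so $\Pi E=I$. Its value and advantage in $M$ are
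$$V^\pi=(I-\Pi M)^{-1}\Pi r,\qquad \mathrm{Adv}^\pi=r-(E-M)V^\pi .$$
A policy is optimal, meaning optimal at every state, if and only if $\mathrm{Adv}^\pi\le0$. A deterministic optimal policy always exists (Puterman, 1994). The *loss* of $\pi$ is $\max_s(V^*(s)-V^\pi(s))$. Two models are *equivalent* if they have the same optimal policies for every reward.

## 4 A Common Form: Equivalence as a Change of Value Coordinates

All our equivalences are obtained by multiplying $E-M$ on the right by a square matrix.

**Lemma 1** (after Batra, 2026). *For models $M$ and $M'$, the following are equivalent.*

1. *$M$ and $M'$ are equivalent.*
2. *$E-M'=(E-M)G$ for some $N\times N$ matrix $G$.*
3. *$M$ and $M'$ have the same advantages for every policy and reward.*

*Proof.* Assume (1), and take the potential-shaping reward $r=(E-M')e_j$ (Ng et al., 1999). In $M'$ every policy has value $e_j$ and advantage zero. Every policy is therefore optimal in $M$ too, which gives $r=(E-M)V^*$ for the optimal value $V^*$ in $M$. Taking this $V^*$ as column $j$ of $G$ proves (2).

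Assume (2). Then $I-\Pi M'=(I-\Pi M)G$. So $G$ is invertible, and the value of $\pi$ in $M'$ is $G^{-1}V^\pi$. Since $(E-M')G^{-1}V^\pi=(E-M)V^\pi$, we obtain (3). Finally, (3) implies (1) because advantages determine optimality. ∎

From now on, write
$$B=E-\gamma P,\qquad\text{so that}\qquad B\mathbf 1=(1-\gamma)\mathbf 1 .$$
If $P=(1-\epsilon)T+\epsilon\mathbf 1\nu$ for a distribution $\nu$, then $G=I+\frac{\gamma\epsilon}{1-\gamma}\mathbf 1\nu$ gives $BG=E-(1-\epsilon)\gamma T$. The theorem of Rathnam et al. thus corresponds to one choice of $G$. We now find the best choice.

## 5 The Least Equivalent Discount Factor

### 5.1 Threshold Theorem and Proof

Call probability distributions $x_1,\dots,x_N$ on state-action pairs *balanced* if $x_1B=\dots=x_NB$. Define
$$\omega(P,\gamma)=\min_{x_1,\dots,x_N\ \text{balanced}}\ \sum_{j=1}^N x_jEe_j,\qquad \gamma_*=1-\omega,\qquad H_*=\frac1\omega. \tag{1}$$
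Here $x_jEe_j$ is the mass that $x_j$ places on state $j$.

For example, the normalized discounted occupancy measure $x$ of a policy started from a distribution $\rho$ satisfies $xB=(1-\gamma)\rho$. Any $N$ policies with a common start therefore give a balanced family. In (1), the $j$th member tries to avoid state $j$, and $\omega$ is the total mass that cannot be avoided. The definition also allows the common vector $\mu=x_jB$ to have negative entries.

Taking all $x_j$ equal shows that $\omega\le1$. Since $x_jEe_j\ge\mu_j$ and $\mu\mathbf 1=1-\gamma$, we also have $\omega\ge1-\gamma$. Hence $0\le\gamma_*\le\gamma$.

**Theorem 1.** *Let $P$ be any transition matrix. In particular, $P$ may have rows*
$$P(s,a)=(1-\epsilon(s,a))\,T(s,a)+\epsilon(s,a)\,T_{\rm reg}(s,a)$$
*with arbitrary weights in $[0,1]$ and an arbitrary transition matrix $T_{\rm reg}$. Let $0\le\beta<1$.*

*(i) If $\beta\ge\gamma_*$, there is a transition matrix $T'$ such that $(T',\beta)$ and $(P,\gamma)$ have the same advantages for every policy and reward. In particular, they are equivalent.*

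*(ii) If $\beta<\gamma_*$, then for every model $M'$ with $\|M'\|\le\beta$ there is a reward with entries in $[-1,1]$ for which $M'$ has a unique optimal policy, and this policy has loss at least $(\gamma_*-\beta)/N$ in $(P,\gamma)$.*

*Proof.* There are four steps. (1) Duality turns the minimum defining $\omega$ into a maximum over matrices $G$. (2) A maximizer gives $T'$. (3) For $\beta<\gamma_*$, a minimizer gives a reward on which $M'$ is indifferent between policies but $(P,\gamma)$ is not. (4) A perturbation makes $M'$ select the worst policy.

**(1)** The number $\omega$ is the value of the linear program
$$\min\ \sum_jx_jEe_j\quad\text{subject to}\quad x_j\ge0,\quad x_jB=\mu\ \ (1\le j\le N),\quad \mu\mathbf 1=1-\gamma,$$
with $\mu$ free. The constraints force each $x_j$ to have mass one, because $B\mathbf 1=(1-\gamma)\mathbf 1$. With multipliers $g_j\in\mathbb R^N$ and $c\in\mathbb R$, the Lagrangian is
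$$(1-\gamma)c+\sum_jx_j(Ee_j-Bg_j)+\mu\Big(\sum_jg_j-c\mathbf 1\Big).$$
The program is feasible and bounded. Letting $G$ have columns $g_j$, strong duality gives
$$\omega=\max\{(1-\gamma)c:\ BG\le E,\ \ G\mathbf 1=c\mathbf 1\}. \tag{2}$$

**(2)** Let $G$ attain this maximum. For $\beta\ge\gamma_*$, set $\theta=(1-\beta)/\omega\in(0,1]$. The matrix
$$E-\theta BG=(1-\theta)E+\theta(E-BG)$$
is nonnegative, and every row sums to $1-\theta\omega=\beta$. It therefore equals $\beta T'$ for a transition matrix $T'$, which is arbitrary if $\beta=0$. Lemma 1 proves (i).

**(3)** Let $\beta<\gamma_*$, put $B'=E-M'$, and let $x_1,\dots,x_N$ attain the minimum in Eq. (1). We have
$$\sum_jx_1B'e_j=x_1B'\mathbf 1\ge1-\beta,\qquad \sum_jx_jB'e_j\le\sum_jx_jEe_j=1-\gamma_* .$$
Subtract these inequalities. The term $j=1$ cancels, so for some $j$ the reward $r_0=B'e_j$ satisfies
$$(x_1-x_j)r_0\ge\frac{\gamma_*-\beta}{N-1}.$$
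Its entries lie in $[-1,1]$.

Let $\pi$ be a deterministic policy that is optimal for $-r_0$ in $(P,\gamma)$. Its advantage for $r_0$ is then nonnegative. Since $r_0=\mathrm{Adv}^\pi+BV^\pi$ and $(x_1-x_j)B=0$,
$$(x_1-x_j)r_0=(x_1-x_j)\mathrm{Adv}^\pi\le\max_{s,a}\mathrm{Adv}^\pi(s,a).$$
For every pair $(s,a)$,
$$V^*(s)\ge r_0(s,a)+\gamma P(s,a)V^\pi=V^\pi(s)+\mathrm{Adv}^\pi(s,a).$$
Thus the loss of $\pi$ for $r_0$ is at least $(\gamma_*-\beta)/(N-1)$.

**(4)** For $0<\eta<1$, define
$$r_\eta(s,a)=(1-\eta)r_0(s,a)-\eta\,1\{a\ne\pi(s)\}\in[-1,1].$$
In $M'$, the policy $\pi$ has value $(1-\eta)e_j$ and advantage $-\eta\,1\{a\neq\pi(s)\}$. It is therefore the only optimal policy. Its loss in $(P,\gamma)$ is continuous in $\eta$, so it exceeds $(\gamma_*-\beta)/N$ for small $\eta$. ∎

Thus $\gamma_*$ is the least discount of any equivalent MDP, and $H_*=1/(1-\gamma_*)$ is the least horizon. In particular, equivalent MDPs have the same $\gamma_*$. For rational data, Eq. (2) computes $\gamma_*$ and $T'$ in polynomial time. Part (ii) also shows that letting the discount vary between transitions cannot lower its maximum below $\gamma_*$.

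### 5.2 When the Discount $(1-\epsilon)\gamma$ Is Optimal

The threshold can be bracketed by solving $N$ ordinary planning problems. Define
$$\Gamma(s,j)=\min_\pi\ \mathbb E^\pi_s\sum_{t\ge0}\gamma^t1\{s_t=j\},\qquad u=\Gamma\mathbf 1 .$$
Let $u_-$ and $u_+$ be the least and greatest entries of $u$. Call a state $s$ *free* if, for each state $j$ including $s$, some policy started at $s$ almost surely avoids $j$ at all times $t\ge1$. This property depends only on the support of $P$.

**Theorem 2.** *For every $(P,\gamma)$,*
$$\frac{(1-\gamma)\,u_+}{1+u_+-u_-}\ \le\ 1-\gamma_*\ \le\ (1-\gamma)\,u_- . \tag{3}$$
*Consequently, $\gamma_*=\gamma$ if and only if $P$ has a free state.*

*Proof.* Start at a state $s$ with $u(s)=u_-$. Let $x_j$ be the normalized occupancy measure of a policy attaining $\Gamma(s,j)$. This family is balanced and has objective $(1-\gamma)u_-$, which proves the upper bound.

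For the lower bound, the Bellman equations for the columns of $\Gamma$ give $B\Gamma\le E$. Put
$$\theta=\frac1{1+u_+-u_-},\qquad \Lambda=\theta\,\mathrm{diag}(u_+\mathbf 1-u).$$
The diagonal entries of $\Lambda$ lie in $[0,1-\theta]$, so $B\Lambda\le E\Lambda\le(1-\theta)E$. Hence $G=\theta\Gamma+\Lambda$ satisfies $BG\le E$ and $G\mathbf 1=\theta u_+\mathbf 1$. Now apply Eq. (2).

Finally, $u(s)\ge1$, with equality exactly when $s$ is free. If $u_-=1$, both bounds equal $1-\gamma$. If $u_->1$, the lower bound exceeds $1-\gamma$. ∎

For constant $\epsilon<1$, the MDPs $((1-\epsilon)T+\epsilon\mathbf 1\nu,\gamma)$ and $(T,(1-\epsilon)\gamma)$ have the same threshold. So the discount of Rathnam et al. is the least possible if $T$ has a free state, and can be strictly lowered otherwise.

Theorem 2 also shows that the order $1/N$ in Theorem 1(ii) is necessary. Take $m=N\ge3$, and let $P(s,a)$ be uniform on the states other than $a$. Every state is free, so $\gamma_*=\gamma$. Any two rows are within total variation $1/(N-1)$. For rewards in $[-1,1]$, the Bellman equation then bounds the span of every $V^\pi$ by $4$. A policy optimal at $\beta=0$ therefore has advantages at most $4/(N-1)$ and loss at most $4/((N-1)(1-\gamma))$.

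## 6 State-Action-Specific Regularization as a Single Discount Factor

Rathnam et al. observe that their proof breaks when $\epsilon$ varies with $(s,a)$. The next result, proved in Appendix A, shows that the statement itself breaks if one insists on planning with $T$. Multiplication by $\epsilon$ is row by row.

**Proposition 1.** *Fix weights $\epsilon(s,a)\in[0,1)$ and a transition matrix $T_{\rm reg}$. The following are equivalent.*

*(a) For every $T$ there is $\beta\in[0,1)$ such that $(T,\beta)$ is equivalent to $((1-\epsilon)T+\epsilon T_{\rm reg},\gamma)$.*

*(b) The weight $\epsilon$ is constant, and $\epsilon T_{\rm reg}=\lambda E+\mathbf 1w$ for a scalar $\lambda$ and a row vector $w$.*

*In that case one may take $\beta=\gamma(1-\epsilon)/(1-\gamma\lambda)$.*

Some change to $T$ is therefore unavoidable. We give one in closed form for
$$P(s,a)=(1-\epsilon(s,a))\,T(s,a)+\epsilon(s,a)\,\nu,\qquad 0\le\epsilon(s,a)\le1. \tag{4}$$
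This form includes the posterior mean under any Dirichlet priors with a common mean $\nu$, whatever the strengths and counts.

Let $L(s,a)=\gamma(1-\epsilon(s,a))T(s,a)$, and let $\tau$ solve
$$\tau(s)=1+\max_aL(s,a)\tau. \tag{5}$$
The right side is a contraction, so the solution is unique, and $\tau\ge\mathbf 1$. It is the longest expected discounted time until the prior resets the process to $\nu$. Define
$$H=\max_s\tau(s),\qquad \sigma(s,a)=\tau(s)-1-L(s,a)\tau\ge0,\qquad \tilde\nu_j=\frac{\nu_j\tau(j)}{\nu\tau}.$$

**Theorem 3.** *For $P$ as in Eq. (4), the MDP $(P,\gamma)$ has the same advantages, for every policy and reward, as $(T',\beta)$, where $\beta=1-1/H$ and*
$$\beta\,T'(s,a,j)=\frac{(H-\tau(s))\,1\{j=s\}+L(s,a,j)\,\tau(j)+\sigma(s,a)\,\tilde\nu_j}{H}. \tag{6}$$

*Moreover, $\beta=\gamma_*$ if some state $s_0$ with $\tau(s_0)=H$ has the following property. For each $j$, there is a deterministic policy attaining the maxima in Eq. (5) under which no path of positive length along positive entries of $L$ leads from $s_0$ to $j$.*

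*Proof.* The right side of Eq. (6) is nonnegative, and its sum over $j$ is $(H-1)/H=\beta$. So it defines a transition matrix $T'$, arbitrary if $\beta=0$.

Let $D=\mathrm{diag}(\tau)$ and $G_0=D-\tau\tilde\nu$. By the definition of $\tilde\nu$, we have $\nu G_0=0$. The prior term therefore vanishes from $BG_0$. Using $(E-L)\tau=\mathbf 1+\sigma$, we get
$$BG_0=(E-L)G_0=ED-LD-(\mathbf 1+\sigma)\tilde\nu .$$
For $G=\frac1H\big(G_0+\frac1{1-\gamma}\mathbf 1\tilde\nu\big)$, it follows that
$$E-BG=\frac{HE-ED+LD+\sigma\tilde\nu}{H}=\beta T'.$$
Lemma 1 proves the first claim.

The second claim is immediate if $\beta=0$, so let $\beta>0$. A policy attaining the maxima in Eq. (5) has $\sigma=0$. Its transitions in $T'$ are those of $L$ together with added self-loops, and no self-loop is added at $s_0$. Hence $s_0$ is free for $T'$. Theorem 2 gives $\gamma_*(T',\beta)=\beta$, and equivalent MDPs have the same threshold. ∎

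If $\epsilon$ is constant, then $\tau\equiv H=1/(1-(1-\epsilon)\gamma)$ and $\sigma=0$. Eq. (6) becomes $\beta T'=(1-\epsilon)\gamma T$, which is the theorem of Rathnam et al.

In general, Eq. (5) gives $\beta\le\gamma(1-\min_{s,a}\epsilon(s,a))$. The right side is what their theorem yields for the weight shared by all rows. Our discount can be much smaller, because it accounts for all the regularization met along a trajectory.

## 7 Results for Specific Environments

### 7.1 Loop

The deterministic Loop environment of Strens (2000) has two cycles of length five that share one state $s_0$. The action at $s_0$ selects a cycle. Every other transition advances along the cycle or returns to $s_0$.

Write its matrix in the form (4), with $\nu$ the point mass at $s_0$. Set $\epsilon=1$ on pairs that lead to $s_0$ and $\epsilon=0$ elsewhere. Then $H=\tau(s_0)=1+\gamma+\dots+\gamma^4$. The two policies that always advance attain the maxima in Eq. (5). Each avoids the other's cycle, and $L$ never enters $s_0$. Theorem 3 gives
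$$\gamma_*=1-\frac1{1+\gamma+\gamma^2+\gamma^3+\gamma^4}<\frac45 .$$
At $\gamma=0.99$, the horizon falls from $100$ to about $4.9$. Subtracting column minima gives no reduction here, because every column has an off-diagonal zero.

### 7.2 Random Environments

A large reduction also occurs in dense environments with no designed structure.

**Theorem 4.** *Fix $m$ and a law on $[0,\infty)$ with mean one and finite sixth moment. Draw $X(s,a,j)$ independently from this law, and normalize the rows to obtain $P$, replacing any zero row by the uniform distribution. Let $\kappa=\mathbb E\min_aX(s,a,j)$. As $N\to\infty$,*
$$\sup_{0<\gamma<1}\Big|\frac{\gamma_*(P,\gamma)}{\gamma}-(1-\kappa)\Big|\longrightarrow0\quad\text{in probability.}$$

The proof is in Appendix B. Exponential weights give independent rows that are uniform on the simplex, and $\kappa=1/m$. With two actions, $\gamma_*$ is then asymptotically $\gamma/2$, so the least horizon is at most $2+o(1)$ for all $\gamma$ at once. If such a matrix is averaged with identical rows at constant weight $\epsilon$, the least discount is asymptotically $(1-\epsilon)\gamma/2$.

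Column shifts do not detect this reduction. For these matrices, the least off-diagonal entry of a column is a minimum of $m(N-1)$ independent $\mathrm{Beta}(1,N-1)$ variables, and has mean $1/(m(N-1)^2+1)$. Column shifts therefore lower the discount by only $O(1/N)$ in expectation.

### 7.3 Environments with Long Horizons

Call $h\in\mathbb R^N$ *harmonic* if $Ph=Eh$. Call a set of states $Z$ an *anchor* if both of the following hold:

- Every deterministic policy reaches $Z$ almost surely from every state.
- For each $z\in Z$, there is a harmonic $h_z$ equal to one at $z$ and zero on $Z\setminus\{z\}$.

A single state that every policy reaches is an anchor, with $h_z=\mathbf 1$. Let $t_Z<\infty$ be the largest expected value of $\min\{t\ge1:s_t\in Z\}$ over starting states and deterministic policies.

**Theorem 5.** *If $P$ has an anchor $Z$, then $H_*(P,\gamma)\le|Z|\,t_Z$ for all $\gamma$. Otherwise there is $c>0$, depending only on $P$, such that*
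$$\frac c{1-\gamma}\le H_*(P,\gamma)\le\frac1{1-\gamma}\qquad\text{for all }\gamma .$$

The proof is in Appendix C.

## 8 Discussion

**Extension to policy iteration.** Policy iteration chooses its next policy from advantages alone, so it follows the same path in equivalent models. Akian and Gaubert (2013, Thm. 5) bound its number of iterations at discount $\beta\in(0,1)$ by
$$N(m-1)\big(1+\lfloor\log(1-\beta)/\log\beta\rfloor\big).$$
By Theorem 1, this bound holds on the original MDP for every such $\beta\ge\gamma_*$, without computing $T'$. For a uniformly random two-action matrix, take $\beta=0.6$. With probability tending to one, policy iteration then needs at most $2N$ iterations, simultaneously for every reward and discount.

**Comparison with the effective discount factor.** Mustafin et al. (2025) give iteration bounds in terms of $\gamma_{\rm eff}=\gamma-w\mathbf 1$, where $w_j=\gamma\min_{s\ne j,\,a}P(s,a,j)$. The choice $G=\frac12\big(I+\frac1{1-\gamma}\mathbf 1w\big)$ is feasible in Eq. (2), since $E-BG=\frac12(E+\gamma P-\mathbf 1w)\ge0$. Hence $H_*\le2/(1-\gamma_{\rm eff})$ always. In the other direction, Section 7.1 shows that $1/(1-\gamma_{\rm eff})$ can be arbitrarily larger than $H_*$.

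**Limitations.** Our results concern finite MDPs with fixed states, actions and rewards. The lower bound ranges over all state-action rewards. A smaller discount may suffice for a restricted class of rewards, or if rewards may be rescaled. The matrix $T'$ reproduces decisions but need not predict transitions. We make no claim about which regularizer performs best statistically.

## 9 Conclusion

The equivalence between a reduced discount and a prior with identical rows is one feasible point of a linear program. The value of that program is the exact threshold at which an MDP can be reproduced for all rewards. State-action-specific priors with a common mean also correspond to a single discount factor, determined by the longest expected discounted time to a reset. In both structured and random environments, the threshold can stay far from one as the nominal discount approaches one.

## Appendix A. Regularizers That Keep the Transition Matrix

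We prove Proposition 1.

**(b) implies (a).** The off-diagonal entries of $\epsilon T_{\rm reg}$ show that $w\ge0$. Its row sums then give $\lambda=\epsilon-w\mathbf 1\le\epsilon$. Thus $1-\gamma\lambda>\gamma(1-\epsilon)$, and the stated $\beta$ lies in $(0,1)$. We have
$$B=(1-\gamma\lambda)E-\gamma(1-\epsilon)T-\gamma\mathbf 1w .$$
For $G=\big(I+\frac\gamma{1-\gamma}\mathbf 1w\big)/(1-\gamma\lambda)$, this gives $BG=E-\beta T$. Apply Lemma 1.

**(a) implies (b).** By Lemma 1, for each $T$ there are $\beta$ and $G$ with
$$E-\gamma\big((1-\epsilon)T+\epsilon T_{\rm reg}\big)=(E-\beta T)G. \tag{7}$$

First let every row of $T$ be $e_j^\top$. Row $(s,a)$ on the right does not depend on $a$. Hence neither does
$$(1-\epsilon(s,a))e_j^\top+\epsilon(s,a)T_{\rm reg}(s,a).$$
Subtracting this expression for two values of $j$ shows that $\epsilon(s,a)=\epsilon(s)$.

For general $T$, put $d_s=T(s,1)-T(s,2)$. The previous paragraph also shows that $\epsilon(s)T_{\rm reg}(s,a)$ does not depend on $a$. Subtracting rows $(s,1)$ and $(s,2)$ of Eq. (7) therefore gives
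$$\gamma(1-\epsilon(s))\,d_s=\beta\,d_sG .$$
Choosing $T$ with $d_s=(e_1-e_2)^\top$ for every $s$ shows that $\epsilon$ is constant.

Now choose $T$ with $d_s=(e_s-e_1)^\top$. These vectors span the row vectors of sum zero. Since $\epsilon<1$, we have $\beta>0$, and $G$ acts on this space as multiplication by $k=\gamma(1-\epsilon)/\beta$. Hence $G-kI$ has identical rows, say $G=kI+\mathbf 1v$. Substituting in Eq. (7) gives
$$\gamma\epsilon T_{\rm reg}=(1-k)E-(1-\beta)\mathbf 1v,$$
which has the form in (b). ∎

## Appendix B. Threshold Calculation for Random Environments

We prove Theorem 4. Define the $N\times N$ matrix $K(s,j)=\min_aP(s,a,j)$. Since $\kappa>0$, we can fix $0<\delta<\kappa/3$. Consider the event
$$(K\mathbf 1)(s)\ge\kappa-\delta,\qquad \big|N\,(PK)(s,a,j)-\kappa\big|\le\delta\qquad\text{for all }s,a,j. \tag{8}$$
It does not involve $\gamma$. We show that its probability tends to one, and then bound $\gamma_*$ on it from both sides.

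**(1) The event is likely.** Put $Y(i,j)=\min_aX(i,a,j)$. Each of the sums
$$\sum_iX(s,a,i),\qquad \sum_jY(s,j),\qquad \sum_{i\ne s}X(s,a,i)\,Y(i,j)$$
has independent, identically distributed terms with finite sixth moment. The means of the terms are $1$, $\kappa$ and $\kappa$. For the third sum, this holds because the factors use disjoint sets of the variables $X$.

A centered sum of at most $N$ such terms has sixth moment $O(N^3)$. For fixed $\eta>0$, it exceeds $\eta N$ in absolute value with probability $O(N^{-3})$. There are $O(N^2)$ sums. After division by $N$, they therefore converge in probability to $1$, $\kappa$ and $\kappa$, uniformly in their indices.

Markov's inequality also gives $\Pr(\max X>N^{2/5})=O(N^{-2/5})$. So, with probability tending to one, every omitted term $i=s$ is at most $N^{4/5}$. The estimate for the first sum gives $P=(1+o(1))X/N$ and $K=(1+o(1))Y/N$, uniformly over entries. Together these estimates prove that (8) holds with probability tending to one.

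**(2) Upper bound.** Let $J$ be the $N\times N$ matrix with all entries $1/N$, and set
$$G=I+\gamma K+\frac{\gamma^2(\kappa-\delta)}{1-\gamma}J .$$
Since $BJ=(1-\gamma)EJ$,
$$E-BG=\gamma(P-EK)+\gamma^2\big(PK-(\kappa-\delta)EJ\big).$$
On the event (8), both terms are nonnegative, and each row sums to at most
$$\gamma(1-\kappa+\delta)+2\gamma^2\delta\le\gamma(1-\kappa+3\delta)<1 .$$
This matrix is a model equivalent to $(P,\gamma)$, by Lemma 1. Theorem 1(ii) forces $\gamma_*\le\gamma(1-\kappa+3\delta)$.

**(3) Lower bound.** Fix one row $\rho$ of $P$. Let $\pi_j$ choose at each state $s$ an action minimizing $P(s,a,j)$. Let $x_j$ be its normalized occupancy measure from $\rho$. The family is balanced, and
$$x_jE=(1-\gamma)\rho+\gamma x_jP$$
is a convex combination of rows of $P$. By the choice of $\pi_j$ and by (8),
$$x_jPe_j=(x_jE)Ke_j\le\frac{\kappa+\delta}N .$$
Summing $x_jEe_j=(1-\gamma)\rho_j+\gamma x_jPe_j$ over $j$ gives $\omega\le1-\gamma+\gamma(\kappa+\delta)$. Thus $\gamma_*\ge\gamma(1-\kappa-\delta)$. Since $\delta$ can be arbitrarily small, the theorem follows. ∎

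## Appendix C. The Long-Horizon Dichotomy

We prove Theorem 5.

### C.1 An Anchor Bounds the Horizon

By optional stopping, $h_z(s)$ is the probability that the first state visited in $Z$ is $z$, under any deterministic policy. Hence $0\le h_z\le1$ and $\sum_zh_z=\mathbf 1$.

Let $P^\circ$ be $P$ with the columns in $Z$ set to zero. Every deterministic policy is transient for $P^\circ$. In a finite model with this property, the total-reward optimality equation is solved by the value of a deterministic policy (Veinott, 1969). So there is such a value $\phi_z$ with
$$\phi_z(s)=h_z(s)+\max_aP^\circ(s,a)\phi_z,\qquad 0\le\phi_z\le t_Z .$$

The set $\{h_z=0\}$ is closed under all actions, because $h_z$ is nonnegative and harmonic. Thus $\phi_z$ vanishes on this set, and in particular on $Z\setminus\{z\}$. The vector $\psi_z=\phi_z-\phi_z(z)e_z$ is nonnegative and vanishes on $Z$. It satisfies $P\psi_z=P^\circ\phi_z\le E(\phi_z-h_z)$, and therefore
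$$B\psi_z\ge E\psi_z-P\psi_z\ge E(h_z-t_Ze_z). \tag{9}$$

Let $x_1,\dots,x_N$ attain the minimum in Eq. (1). Write $\mu=x_jB$ and $\omega_j=x_jEe_j\ge\max(\mu_j,0)$. Multiplying Eq. (9) by $x_z$ gives
$$x_zEh_z\le\mu\psi_z+t_Z\omega_z\le t_Z\Big(\sum_{j\notin Z}\omega_j+\omega_z\Big)\le t_Z\,\omega .$$
Since $Bh_z=(1-\gamma)Eh_z$, the left side equals $\mu h_z/(1-\gamma)$. These numbers sum to one over $z\in Z$. Hence $1\le|Z|\,t_Z\,\omega$.

### C.2 Without an Anchor the Horizon Has Full Order

The bound $H_*\le1/(1-\gamma)$ always holds. Suppose the lower bound fails for every $c>0$. Since $H_*\ge1$, there is then a sequence $\gamma\to1$ along which $(1-\gamma)H_*\to0$. We construct an anchor.

Let $\pi$ be deterministic, and let $f\in[0,1]^N$ satisfy $\Pi Pf=f$. For the reward $Ef$,
$$V^\pi=\frac f{1-\gamma},\qquad \mathrm{Adv}^\pi=\frac\gamma{1-\gamma}(Pf-Ef).$$
By Theorem 1(i), this is also an advantage in an MDP with discount $\gamma_*$ and rewards in $[0,1]$. Its entries are therefore at most $H_*$ in absolute value. Passing to the limit gives $Pf=Ef$. After affine rescaling, the same conclusion holds for every $f$ with $\Pi Pf=f$.

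Thus the invariant functions of each deterministic policy are exactly the harmonic functions. For a finite chain, the dimension of the space of invariant functions is the number of recurrent classes. So all deterministic policies have the same number $k$ of recurrent classes.

Fix one policy, and let $h_1,\dots,h_k$ be the absorption probabilities of its recurrent classes. They are harmonic and nonnegative, and they sum to one. The sets $C_i=\{h_i=1\}$ are nonempty, disjoint and closed under all actions. Every deterministic policy has a recurrent class in each $C_i$. It consequently has exactly one in each, and no others.

Take $s\in C_i$. By Eq. (3), along our sequence,
$$\sum_j\Gamma(s,j)=u(s)\ge\frac1{(1-\gamma)H_*}\longrightarrow\infty .$$
Hence $\Gamma(s,z_i)$ is unbounded for some state $z_i$, and $z_i\in C_i$ because $C_i$ is closed. If $z_i$ were transient under some deterministic policy, its finite expected number of visits would bound $\Gamma(s,z_i)$ for all $\gamma$. So $z_i$ is recurrent under every deterministic policy.

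The set $Z=\{z_1,\dots,z_k\}$ therefore meets every recurrent class of every deterministic policy, and is reached almost surely. Also $h_i(z_l)=1\{i=l\}$. Thus $Z$ is an anchor. ∎
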